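# Constant Regret with Infinitely Many States: An Entropy Law for Online Learning in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward Markov decision processes (MDPs) with countably many states, whose rewards and transitions depend on an unknown parameter in $\mathbb R^d$. Sakulkar and Krishnamachari showed that repeatedly solving the estimated model gives constant regret in a finite energy harvesting system. Their proof needs a positive gap between the two best policies, which infinite systems generally lack. We show that the gap can be replaced by an entropy. Assume a drift condition, smooth dependence on the parameter, and an estimator with the usual $t^{-1/2}$ accuracy. Then their epoch algorithm has bounded regret for almost every parameter, provided that a weighted envelope of the stationary distributions has finite Shannon entropy. More generally, its typical regret after $T$ slots is at most of the order of this entropy with the surprisal truncated at $\ln T$. For every envelope we construct an MDP on which no algorithm does better. For known transitions and affine rewards, we give a series test that decides, for almost every parameter of any given MDP, whether bounded regret is possible. We extend the constant regret guarantee to multi-channel systems in which every channel is useful. Finally, we obtain bounded regret for almost all arrival and service rates in uniformly stable queueing networks with infinite buffers and arbitrary polynomially bounded costs.

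## I. Introduction

A transmitter that manages a battery or a packet queue must account for the effect of each decision on later slots. If the channel and traffic statistics are unknown, it must also learn them while it operates. Sakulkar and Krishnamachari [1] found that the total cost of this learning can be finite. In their single-channel system, one observation is informative about all actions, and a transmitter that follows the optimal policy of its estimated model has bounded regret.

Their explanation is that there are finitely many policies, so the estimate eventually singles out the best one. The resulting bound is proportional to the number of state-action pairs and to the inverse square of the policy gap. It deteriorates as the buffers grow and gives nothing for infinite buffers. In an infinite system, an arbitrarily small estimation error can change the preferred action in infinitely many states, and the learner may never hold the optimal policy.

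We ask whether constant regret survives in such systems, and what determines its size.

### A. Contributions

We associate with the MDP a probability vector $(p_s)$, obtained by weighting and normalizing the largest stationary probability of each state. The relevant quantity is
$$H_T=\sum_s p_s\ln\min\{1/p_s,\,T\}.$$
Theorem 1 shows that the Epoch-LPSM algorithm of [1] has regret $O((1+H_T)/\delta)$ outside a fraction $\delta$ of the parameters. Finite entropy therefore gives bounded regret almost everywhere. The transitions may be unknown. We assume no gap, no margin condition, no uniqueness of the optimal policy and no threshold structure.

Theorem 2 gives a lower bound of order $H_T$ for every vector $(p_s)$ and every algorithm, on a suitable MDP. Finite entropy is thus the exact condition on $(p_s)$ that guarantees constant regret.

Theorem 3 treats each MDP individually when the transitions are known. It shows that, up to a null set, Epoch-LPSM has bounded regret wherever any algorithm does. Theorem 4 covers multi-channel systems, where only the selected channel is observed. Theorem 5 applies the results to queueing networks.

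### B. Organization

Section II reviews earlier work and Section III presents the model. Section IV proves the upper bound and Section V the converse results. Sections VI and VII treat multiple channels and queueing networks, and Section VIII concludes. Appendices A and B contain technical lemmas and the analysis of the Bellman equation.

## II. Related Work

Instance-dependent regret is usually studied in finite models. In [2], it is shown to be logarithmic for multi-armed bandits, and in [3], [4] its leading constant is determined for finite communicating MDPs. In [5], conditions for bounded regret are given for structured bandits with finitely many arms. Control by the estimated model goes back at least to [6]. In [7], [8], it is shown to need no exploration when the uncertainty is exogenous.

Less is known for infinite state spaces. In [9], Thompson sampling is shown to have Bayesian regret $\tilde O(\sqrt T)$ in stable parametric MDPs, without our estimation assumption. Constant regret is proved in [10] for scheduling with linear holding costs, and in [11] for admission control when the optimal threshold is nonzero. Both proofs use an explicit optimal policy, described by a priority order or by one integer. Our analysis needs no description of the optimal policy.

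Fast rates can also be obtained by assuming regularity near the decision boundary, as in [12] for a bandit with covariates and in [13] for discounted control. In [14], following the leader is shown to have logarithmic regret on curved decision sets and bounded regret on polytopes with stochastic data. Here the required regularity is proved to hold almost everywhere, and Theorem 3 locates the boundary between bounded and unbounded regret.

Several of our tools are borrowed. The drift condition is of the type used in [15], and the envelope is a stationary version of the coverability coefficient of [16]. Lemma 1 uses the sliding paraboloid method from elliptic equations (see [17]). Lemma 2 is a truncated form of a lemma of Stein and Weiss [18]. Lower bounds that hold for almost every parameter originate in Le Cam's work on superefficiency [19].

## III. System Model

### A. Problem Formulation

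Let $\mathcal S$ be a countable state space, with a finite action set $\mathcal A_s$ in each state $s$. An unknown parameter $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. Given the past and the current pair $(s_t,a_t)=(s,a)$, the reward has mean $r_\theta(s,a)$ and the next state has law $P_\theta(\cdot\mid s,a)$. The agent knows this family of models. It observes the states and possibly further signals, such as channel gains. A *policy* is any non-anticipating rule, and a *stationary policy* is a map $\beta$ with $\beta(s)\in\mathcal A_s$.

Fix a closed ball $B$ with center $\theta_0$ and radius $R$, whose concentric double $2B$ lies in $\Theta$. Let $\nu$ be the uniform distribution on $B$. Write
$$\delta_u^2f(\theta)=f(\theta+u)+f(\theta-u)-2f(\theta).$$
We make the following assumptions.

**A1 (Stability).** There are a state $o$, a function $V\ge1$ and $\gamma<1$ such that, for all $\theta\in2B$ and all $(s,a)$,
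$$\sum_{s'\ne o}P_\theta(s'\mid s,a)V(s')^2\le\gamma^2V(s)^2 .$$

**A2 (Smoothness).** Let $D_\theta=(r_\theta,P_\theta)$ and
$$\|(r,P)\|=\sup_{s,a}\frac{|r(s,a)|+\sum_{s'}|P(s'\mid s,a)|V(s')}{V(s)} .$$
For arguments in $2B$, we have $\|D_\theta\|\le K$, $\|D_\theta-D_y\|\le K|\theta-y|$ and $\|\delta^2_uD_\theta\|\le K|u|^2$.

**A3 (Estimation).** There is an estimator $\hat\theta_t$, based on the first $t$ slots, with $\mathbb E_\theta|\hat\theta_t-\theta|^4\le\sigma^4/t^2$ for all $\theta\in B$ and under every policy.

The single-channel model of [1] satisfies these assumptions. There $o$ is the full battery, $V\equiv1$, $\theta$ is the vector of mean rates, and $\hat\theta_t$ is the sample mean.

Unless stated otherwise, $C$ denotes a constant that may change between occurrences and depends only on $K,\gamma,V(o),V(s_0),R$ and $\sigma$.

### B. Optimal Stationary Policy

The following proposition is proved in Appendix B. Parts (a) and (b) are standard. Part (c) provides the convexity on which the analysis rests.

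**Proposition 1.** *Assume A1 and A2, and let $\theta\in2B$.*

*(a) Under every policy, $\mathbb E[V(s_{t+n})^2\mid\text{history at }t]\le CV(s_t)^2$. Under a stationary policy $\beta$, the first positive time $\tau$ at $o$ satisfies $\Pr_s\{\tau>n\}\le\gamma^nV(s)$. There is a unique stationary distribution $\pi^\beta_\theta$, and $\pi_\theta^\beta(V^2)\le C$. If $|g|\le cV$, then $g-\pi^\beta_\theta(g)=f-P^\beta_\theta f$ for some $f$ with $|f|\le CcV$.*

*(b) There are $\rho(\theta)$ and $h_\theta$, with $h_\theta(o)=0$, such that the gaps*
$$\Delta_\theta(s,a)=\rho(\theta)+h_\theta(s)-r_\theta(s,a)-\sum_{s'}P_\theta(s'\mid s,a)h_\theta(s')$$
*satisfy $\min_a\Delta_\theta(s,a)=0$ for every $s$. The functions $\rho(\theta)$, $h_\theta(s)/V(s)$ and $\Delta_\theta(s,a)/V(s)$ are bounded by $C$ and are $C$-Lipschitz in $\theta$.*

*(c) Let $\rho^\beta(\theta)$ be the average reward of $\beta$. There are convex $C$-Lipschitz functions $\Psi_{s,a}$ and $\Psi_\beta$ on $2B$ such that*
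$$\frac{\Delta_\theta(s,a)}{V(s)}=\max_b\Psi_{s,b}(\theta)-\Psi_{s,a}(\theta),\qquad \rho(\theta)-\rho^\beta(\theta)=\sup_{\beta'}\Psi_{\beta'}(\theta)-\Psi_\beta(\theta).$$

As in [1], the regret is $\mathfrak R_\theta(T)=T\rho(\theta)-\mathbb E\sum_{t<T}r_\theta(s_t,a_t)$. Summing the definition of the gaps gives
$$\mathfrak R_\theta(T)=\mathbb E\sum_{t<T}\Delta_\theta(s_t,a_t)+\mathbb E\,h_\theta(s_T)-h_\theta(s_0).\tag{1}$$
The last two terms are bounded by $C$, so $\rho(\theta)$ is the optimal average reward. Integrating the same definition against $\pi_\theta^\beta$ gives
$$\rho(\theta)-\rho^\beta(\theta)=\sum_s\pi^\beta_\theta(s)\Delta_\theta(s,\beta(s)).\tag{2}$$

Define the *envelope* and its total weight by
$$w(s)=\sup_{\theta\in B,\ \beta}\pi^\beta_\theta(s),\qquad W=\sum_s|\mathcal A_s|\,V(s)\,w(s)\ge1.$$
If $W<\infty$, put
$$p_s=\frac{|\mathcal A_s|V(s)w(s)}{W},\qquad H_T=\sum_sp_s\ln\min\{1/p_s,T\}.$$
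Terms with $p_s=0$ are omitted. Thus $H_\infty$ is the Shannon entropy of $(p_s)$.

## IV. Online Learning Algorithm

### A. Epoch-LPSM

We use the algorithm of [1] with doubling epochs. An infinite MDP usually cannot be solved exactly, so we allow a planning error.

> **Algorithm 1: Epoch-LPSM**
>
> 1. Take any action in slot $0$.
> 2. For $k=0,1,2,\dots$:
>    - At time $2^k$, set $y_k=\hat\theta_{2^k}$.
>    - Choose a stationary policy $\beta_k$ with $\Delta_{y_k}(s,\beta_k(s))\le4^{-k}V(s)$ for all $s$.
>    - Follow $\beta_k$ in the slots $2^k\le t<2^{k+1}$.

The analysis uses the planning requirement only when $y_k\in2B$. Otherwise $\beta_k$ may be any stationary policy. In particular, an agent that plans with tolerance $4^{-k}$ throughout $\Theta$ need not know $B$ or $V$.

### B. Regret Analysis

The first step bounds the true gap of an action by its estimated gap plus the *square* of the estimation error. The coefficient of the square is large only on a small set of parameters.

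**Lemma 1.** *Let $(\Psi_i)$ be any family of convex $L$-Lipschitz functions on $2B$ with finite supremum $\Phi$, and let $g_i=\Phi-\Psi_i$. For $\theta\in B$, let $M(\theta)\in[0,\infty]$ be the least number such that*
$$g_i(\theta)\le2g_i(y)+M(\theta)|y-\theta|^2\quad\text{for all }i\text{ and all }y\in2B\setminus\{\theta\}.$$
*Then $\nu\{M>x\}\le2dL/(Rx)$ for every $x>0$.*

*Proof.* The sets $\{M\le x\}$ are closed, so $M$ is measurable. Extend each $\Psi_i$ to $\mathbb R^d$ by $z\mapsto\inf_{y\in2B}\{\Psi_i(y)+L|z-y|\}$. The extensions and their supremum $\Phi$ are convex and $L$-Lipschitz. Put $\lambda=x/2$. We may assume $L<\lambda R$, since otherwise the claim is trivial.

Let $\Gamma$ be the set of $\theta\in B$ for which some vector $q$ satisfies
$$\Phi(z)\le\Phi(\theta)+q\cdot(z-\theta)+\tfrac\lambda2|z-\theta|^2\quad\text{for all }z\in\mathbb R^d.\tag{3}$$
At any point where (3) holds, every subgradient of $\Phi$ equals $q$. Hence $q=q(\theta)$ is the unique subgradient, $|q|\le L$, and $\Gamma$ is compact.

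Let $\theta\in\Gamma$ and $z=2y-\theta$. Convexity gives $\Psi_i(\theta)\ge2\Psi_i(y)-\Phi(z)$. Applying the subgradient inequality at $y$ and (3) at $z$, we obtain
$$g_i(\theta)\le2g_i(y)+\Phi(\theta)-2\Phi(y)+\Phi(z)\le2g_i(y)+2\lambda|y-\theta|^2 .$$
Thus $M\le x$ on $\Gamma$. It remains to show that $\Gamma$ is large.

Take $\theta_1,\theta_2\in\Gamma$ with subgradients $q_1,q_2$. At $z=\theta_1-(q_1-q_2)/\lambda$, compare the upper bound (3) from $\theta_1$ with the subgradient lower bound from $\theta_2$. This gives
$$\Phi(\theta_1)-\Phi(\theta_2)-q_2\cdot(\theta_1-\theta_2)\ge\frac{|q_1-q_2|^2}{2\lambda}.$$
Adding the symmetric inequality yields $(q_1-q_2)\cdot(\theta_1-\theta_2)\ge|q_1-q_2|^2/\lambda$. Expanding the square now shows that $\theta\mapsto\theta-q(\theta)/\lambda$ is $1$-Lipschitz on $\Gamma$.

The image of this map contains every $v$ with $|v-\theta_0|\le R-L/\lambda$. Indeed, a maximizer $\theta$ of $\Phi(z)-\frac\lambda2|z-v|^2$ over $\mathbb R^d$ satisfies (3) with $q=\lambda(\theta-v)$, and it lies in $B$ because $|q|\le L$. A $1$-Lipschitz map does not increase volume. Therefore
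$$\nu(\Gamma)\ge\Big(1-\frac{L}{\lambda R}\Big)^d\ge1-\frac{2dL}{Rx}.\qquad\blacksquare$$

**Theorem 1.** *Assume A1–A3 and let $0<\delta<1$. Epoch-LPSM has the following properties.*

*(i) Suppose $W<\infty$, and fix $T\in\{2,3,\dots,\infty\}$. For all $\theta\in B$ outside a set of $\nu$-measure at most $\delta$,*
$$\sup_{t\le T}\mathfrak R_\theta(t)\le\frac{C\,d\,W\,(1+H_T)}{\delta}.$$
*In particular, if $H_\infty<\infty$, the regret is bounded for almost every $\theta\in B$.*

*(ii) Without any condition on $W$, outside a set of $\nu$-measure at most $\delta$ we have $\mathfrak R_\theta(T)\le Cd\,\delta^{-1}\ln T$ for all $T\ge2$.*

*Proof.* Fix $\theta\in B$ and define
$$\xi_k=|y_k-\theta|^2+4^{-k},\qquad\ell_k=\rho(\theta)-\rho^{\beta_k}(\theta).$$
By A3, $\mathbb E\xi_k^2\le C4^{-k}$. Splitting the following sum at $2^k=1/x$ gives, for every $x>0$,
$$\sum_k2^k\Pr\{\xi_k\ge x\}\le\sum_k2^k\min\Big\{1,\frac{C4^{-k}}{x^2}\Big\}\le\frac Cx.\tag{4}$$

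*1) Gaps of the chosen actions.* Apply Lemma 1 to the family $(\Psi_{s,a})_a$ for each $s$, and to the family $(\Psi_\beta)_\beta$. Add a large constant $C$ to the resulting functions $M$, and call them $N_s$ and $N$ respectively. Then, for all $x>0$,
$$\nu\{N_s>x\}\le Cd/x,\qquad\nu\{N>x\}\le Cd/x.\tag{5}$$
We claim that
$$\frac{\Delta_\theta(s,\beta_k(s))}{V(s)}\le\min\big\{C\sqrt{\xi_k},\ N_s(\theta)\xi_k\big\},\qquad\ell_k\le N(\theta)\xi_k.\tag{6}$$
If $y_k\in2B$, the planning requirement and (2) give $\rho(y_k)-\rho^{\beta_k}(y_k)\le C4^{-k}$. The claim then follows from the Lipschitz bound in Proposition 1(b) and from Lemma 1. If $y_k\notin2B$, then $\xi_k\ge R^2$, and the claim follows because both left sides are at most $C$.

*2) Reduction to stationary losses.* Condition on the history at time $2^k$. Apply Proposition 1(a) to $g(s)=\Delta_\theta(s,\beta_k(s))$, with $c=C\sqrt{\xi_k}$. After telescoping, the conditional expected sum of the gaps in epoch $k$ is at most
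$$2^k\ell_k+C\sqrt{\xi_k}\,V(s_{2^k}).\tag{7}$$
By the Cauchy–Schwarz inequality, the second term has mean at most $C2^{-k/2}$, which is summable. The gaps are nonnegative, so we may complete the last epoch. From (1),
$$\sup_{t\le T}\mathfrak R_\theta(t)\le C+\sum_{k:\,2^k<T}2^k\,\mathbb E\ell_k.\tag{8}$$
By (6), $2^k\mathbb E\ell_k\le CN(\theta)$. Together with (5), this proves (ii).

*3) The total loss at one state.* Fix $s$ with $N_s(\theta)<\infty$, and an action $a$ with $x_a=\Delta_\theta(s,a)/V(s)>0$. By (6), the event $\beta_k(s)=a$ implies $\xi_k\ge x_a/N_s(\theta)$. Hence (4) gives
$$x_a\sum_k2^k\Pr\{\beta_k(s)=a\}\le CN_s(\theta).$$
This bound involves neither the gap nor the horizon. The first bound in (6) also gives
$$\sum_{2^k<T}2^k\,\mathbb E\Delta_\theta(s,\beta_k(s))\le CV(s)\sqrt T.$$
By (2), $\ell_k\le\sum_sw(s)\Delta_\theta(s,\beta_k(s))$. Substituting these bounds into (8), we obtain
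$$\sup_{t\le T}\mathfrak R_\theta(t)\le C+CW\sum_sp_s\min\{N_s(\theta),\sqrt T\}.\tag{9}$$

*4) Summation over the states.* For a large enough $C$, the functions $f_s=\min\{N_s,\sqrt T\}/(Cd)$ satisfy $\nu\{f_s>x\}\le1/x$ and $f_s\le T$. Lemma 2 in Appendix A shows that $\sum_sp_sf_s\le2(1+H_T)/\delta$ outside a set of measure at most $\delta$. This proves the bound in (i). Taking $T=\infty$ and letting $\delta\to0$ gives the last assertion. $\blacksquare$

**Remark 1.** For a finite MDP, $H_\infty\le\ln|\mathcal S|$, so Theorem 1 gives a gap-free counterpart of the bounds in [1]. Also, integrating (9) shows that the Bayesian regret under $\nu$ is at most $CdW\ln T$, even if the entropy is infinite.

## V. Lower Bounds

### A. Necessity of the Entropy

Let $(p_s)$ be any positive probability vector on a countable set. We use a full-information version of the model in [12], which we call the *price model*. The states $s_1,s_2,\dots$ are i.i.d. with law $(p_s)$, and state $s$ sets an energy price $c_s$. Transmitting earns $X_t-c_s$ and staying silent earns $0$. The $X_t$ are i.i.d. Bernoulli$(\theta)$, independent of the states, and observed after every slot.

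Take $\Theta=(0,1)$ and $B=[2/5,3/5]$. Then A1–A3 hold with $V\equiv1$ and $W=2$, and the vector defined in Section III is the given $(p_s)$.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. For every $(p_s)$ there are prices $c_s\in B$ such that, for every algorithm, every $T\ge2$ and every $\delta\in(0,1)$,*
$$\mathfrak R_\theta(T)\ge c_0\delta^2H_T-C_0$$
*outside a set of $\nu$-measure at most $\delta$. If $H_\infty=\infty$, every algorithm has unbounded regret for almost every $\theta\in B$.*

*Proof.* Let $G_j=\{s:2^{-j-1}<p_s\le2^{-j}\}$ have $n_j$ elements and total probability $m_j$. Ignore empty groups. Place the prices of $G_j$ at the midpoints of $n_j$ equal subintervals of $B$. Each $s\in G_j$ has $p_s\ge m_j/(2n_j)$.

Include the algorithm's random seed in its history. Before $s_t$ is revealed, this history determines an action $b_t(s)$ for every $s$. Let $L_j(\theta,b)$ be the sum of $p_s|\theta-c_s|$ over those $s\in G_j$ for which $b(s)$ is not optimal at $\theta$. Then
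$$\mathfrak R_\theta(T)\ge\sum_{t=1}^{T-1}\sum_j\mathbb E_\theta L_j(\theta,b_t)-1.\tag{10}$$

Take $\theta,\theta'\in B$ at distance $\eta$. The middle half of the interval between them contains at least $5n_j\eta/2-1$ prices of $G_j$. At each such price, either action loses at least $\eta/4$ for one of the two parameters. Thus, for every $b$,
$$L_j(\theta,b)+L_j(\theta',b)\ge\frac{m_j}8\Big(\frac52\eta^2-\frac\eta{n_j}\Big)\ge\frac{m_j}8\big(\eta^2-n_j^{-2}\big).$$
If $\eta\le1/(5\sqrt t)$, the Kullback–Leibler divergence between the two laws of the history is at most $t\eta^2/0.24\le1/6$. Lemma 3 then gives
$$\mathbb E_\theta L_j(\theta,b_t)+\mathbb E_{\theta'}L_j(\theta',b_t)\ge\frac{m_j}{16}\big(\eta^2-n_j^{-2}\big).\tag{11}$$

Let $E\subset B$ have Lebesgue measure $e>0$. Divide $B$ into $\lceil\sqrt t\rceil$ equal cells. Let $E_i$ be the part of $E$ in cell $i$, and let $e_i$ be its measure. The uniform distribution on $E_i$ has variance at least $e_i^2/12$, so
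$$\iint_{E_i^2}(\theta-\theta')^2\,d\theta\,d\theta'\ge e_i^4/6.$$
Integrate (11) over $E_i^2$, divide by $2e_i$, and sum over the cells with $e_i>0$. Jensen's inequality gives $\sum_ie_i^3\ge e^3/(4t)$, and so
$$\frac1e\int_E\mathbb E_\theta L_j(\theta,b_t)\,d\theta\ge\frac{m_j}{32}\Big(\frac{e^2}{24t}-n_j^{-2}\Big).$$
Use this in (10) for $1\le t<\min\{T,n_j\}$ and discard the other terms, which are nonnegative. We obtain
$$\frac1e\int_E\mathfrak R_\theta(T)\,d\theta\ge\frac{e^2}{768}\sum_jm_j\ln\min\{T,n_j\}-2.$$

If $m_j\ge2^{-j/2}$, then $n_j\ge2^{j/2}$. For $s\in G_j$ this implies $2\ln\min\{T,n_j\}\ge\ln\min\{T,1/p_s\}-\ln2$. The remaining groups contribute at most $\sum_j2^{-j/2}(j+1)\ln2<\infty$ to $H_T$. Since $e=\nu(E)/5$, the average regret over $E$ is at least $c_0\nu(E)^2H_T-C_0$.

Taking $E$ to be the set where the claimed bound fails shows that this set has measure at most $\delta$. If $H_\infty=\infty$, then $H_T\to\infty$, so each set $\{\theta:\sup_T\mathfrak R_\theta(T)\le n\}$ is null. $\blacksquare$

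**Remark 2.** For fixed $(p_s)$ of infinite entropy, Theorems 1 and 2 show that the best median regret over $\theta$ in this model has order $H_T$. The tail $p_s\asymp1/(s\ln^{1+\alpha}s)$ gives order $(\ln T)^{1-\alpha}$ for $0<\alpha<1$, order $\ln\ln T$ for $\alpha=1$, and bounded regret for $\alpha>1$.

**Remark 3.** The exceptional null set in Theorem 1 cannot be removed. Let $(p_s)$ be geometric and let the prices be dense in the interior of $B$. Fix an algorithm, a state $s$ and $\varepsilon>0$. For large $T$, Lemma 3 shows that one of the parameters $c_s\pm1/(10\sqrt T)$ has regret $\Omega(p_s\sqrt T)$. Hence the open set $\bigcup_{T\ge n}\{\theta:\mathfrak R_\theta(T)>T^{1/2-\varepsilon}\}$ is dense for every $n$. By Baire's theorem, the regret exceeds $T^{1/2-\varepsilon}$ infinitely often on a dense set of parameters.

### B. An Exact Criterion for Known Transitions

We now decide whether a given MDP admits constant regret, under the information structure of [1]. In addition to A1–A3, assume the following.

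**A4.** The kernel $P$ does not depend on $\theta$, and $r_\theta$ is affine in $\theta$. Besides the states, the agent observes only i.i.d. signals $X_t$ with law $q_\theta$, independent of the transition randomness. The reward is a known function of $(s_t,a_t,X_t)$. On $B$, $\mathrm{KL}(q_\theta\|q_y)\le K|\theta-y|^2$.

For example, $\theta$ may be the unknown positive distribution of a channel gain with finitely many values. Each $\rho^\beta$ is now affine, and $\rho=\sup_\beta\rho^\beta$ is a finite convex function on $\mathbb R^d$. Define
$$\omega_\theta(x)=\max_{|u|\le x}\delta_u^2\rho(\theta),\qquad J(\theta)=\sum_{j\ge0}4^j\,\omega_\theta(2^{-j}).$$

**Theorem 3.** *Assume A1–A4.*

*(i) For every $\theta\in B$, Epoch-LPSM satisfies $\sup_T\mathfrak R_\theta(T)\le C(1+J(\theta))$.*

*(ii) For any algorithm, $J(\theta)<\infty$ for almost every $\theta\in B$ at which its regret is bounded.*

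*Proof.* (i) Suppose $y_k\in2B$. The affine function $\rho^{\beta_k}$ lies below $\rho$ and is within $C4^{-k}$ of it at $y_k$. Therefore
$$\ell_k\le C4^{-k}+\rho(\theta)-2\rho(y_k)+\rho(2y_k-\theta).\tag{12}$$
Put $u=y_k-\theta$. Convexity gives $2\rho(\theta+u)+\rho(\theta-2u)\ge3\rho(\theta)$, so $\ell_k\le C4^{-k}+\omega_\theta(2|u|)$. When $|u|>\min\{R,1/2\}$, we use $\ell_k\le C$ instead. It follows that
$$\mathbb E\ell_k\le C4^{-k}+C\Pr\big\{\xi_k\ge\min\{R^2,\tfrac14\}\big\}+\sum_{j\ge0}\omega_\theta(2^{-j})\Pr\{\xi_k\ge4^{-j-2}\}.\tag{13}$$
Now apply (8) and (4).

(ii) Consider the block of slots $4^k\le t<4^{k+1}$, and let $X$ collect all signals up to its end. Given $X$, the algorithm is a policy for the known kernel, and the law of its trajectory does not depend on the parameter. For $y\in B$, define
$$F_k(y,X)=\mathbb E\Big[\sum_{t=4^k}^{4^{k+1}-1}\Delta_y(s_t,a_t)\ \Big|\ X\Big]\ge0,\qquad\bar F_k(y)=\mathbb E_yF_k(y,X).$$
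By telescoping as in (1), $F_k(y,X)$ equals $3\cdot4^k\rho(y)$ plus an affine function of $y$ plus a difference of two expected values of $h_y$. This difference is $C$-Lipschitz in $y$, by Proposition 1. Since $F_k(\theta,X)\ge0$, whenever $\theta\pm u\in B$ we have
$$F_k(\theta+u,X)+F_k(\theta-u,X)\ge3\cdot4^k\delta_u^2\rho(\theta)-C|u|.$$
For $|u|\le2^{1-k}$, the divergence between the laws of $X$ under $\theta\pm u$ is at most $64K$. Lemma 3 gives
$$4^k\delta_u^2\rho(\theta)\le C\big(\bar F_k(\theta+u)+\bar F_k(\theta-u)+2^{-k}\big).\tag{14}$$

Fix $n$ and let $E=\{y\in B:\sup_T\mathfrak R_y(T)\le n\}$. This set is closed, because $\mathfrak R_y(T)$ is continuous in $y$ by A4. By (1), $\sum_k\bar F_k\le n+C$ on $E$. Let $A_k(\theta)$ be the average of $\mathbf 1_E\bar F_k$ over the ball of radius $2^{1-k}$ about $\theta$. Fubini's theorem gives
$$\int_{\mathbb R^d}\sum_kA_k=\int_E\sum_k\bar F_k<\infty.$$
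Almost every $\theta\in E$ is therefore a density point of $E$ with $\sum_kA_k(\theta)<\infty$. Fix such a point.

Let $u^*$ attain $\omega_\theta(2^{-k})$. The convex function $u\mapsto\delta_u^2\rho(\theta)$ is at least $\omega_\theta(2^{-k})$ on a half-space whose boundary contains $u^*$. This half-space contains half of the ball of radius $2^{-k}$ about $u^*$. It thus covers a fraction at least $2^{-d-1}$ of the ball $\{|u|\le2^{1-k}\}$.

For large $k$, both $\theta+u$ and $\theta-u$ lie in $E$ for all but a fraction $2^{-d-2}$ of the latter ball. Averaging (14) over the points $u$ that have both properties gives
$$4^k\omega_\theta(2^{-k})\le C2^dA_k(\theta)+C2^{-k}.$$
Hence $J(\theta)<\infty$. Taking the union over $n$ completes the proof. $\blacksquare$

**Remark 4.** In Theorem 1, the envelope cannot be replaced by the stationary distribution of the optimal policy alone. Let the states be the finite binary strings. An action $a\in\{0,1\}$ leads from $s$ to the string $sa$ or to the empty string, each with probability $1/2$. Put $x_s=\sum_is_i2^{-i}$ and
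$$r_\theta(s,a)=2^{|s|}\big[\theta(x_{sa}-x_s)-(x_{sa}^2-x_s^2)/2\big],$$
with Bernoulli$(\theta)$ signals. Every stationary distribution is geometric along one path and has entropy $2\ln2$. A path with limit $x$ earns $(\theta x-x^2/2)/2$ per slot, so $\rho(\theta)=\theta^2/4$ on $[0,1]$. Thus $J=\infty$, and every algorithm has unbounded regret almost everywhere. In this example $W=\infty$.

## VI. Multi-Channel Communication

Assumption A3 fails when a policy can avoid a channel forever. We now treat this case for a known kernel and affine rewards.

Let $\theta=(\theta_1,\dots,\theta_M)$, with one vector $\theta_j$ for each channel. Each pair $(s,a)$ uses one channel $j$, and its mean reward depends on $\theta$ only through $\theta_j$. Playing the pair reveals the next term of a bounded i.i.d. sequence with mean $\theta_j$, independent of the transition randomness. Every channel can be used in every state.

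At a point where $\rho$ is differentiable, call channel $j$ *active* if $\nabla_j\rho(\theta)\ne0$. When $\theta_j$ lists the mean rates at the different power levels, as in [1], this means that the optimal policy uses the channel with positive frequency.

### A. Online Learning Algorithm

Fix a nondecreasing sequence of positive integers $g(k)\le k+1$ that tends to infinity arbitrarily slowly. Such sequences are also used in [1], [20]. Run Algorithm 1 with the sample means of the channels, and add one rule. If some channel has fewer than $2^{k/2}$ samples when epoch $k$ starts, spend the first $\min\{Mg(k),2^k\}$ slots of that epoch sampling the channels in turn.

### B. Regret Analysis

**Theorem 4.** *Assume A1, A2, $W<\infty$ and $H_\infty<\infty$. For almost every $\theta\in B$, the regret is bounded if all channels are active, and is $O(g(\lfloor\log_2T\rfloor)\ln T)$ otherwise.*

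*Proof.* Constants in this proof may depend on the model, on $\theta$ and on $g$.

*1) Choice of the parameter.* Apply Theorems 1 and 3(ii) to the same MDP with fictitious signals of law $\mathcal N(\theta,I)$. They show that $J(\theta)<\infty$ almost everywhere, which is a property of $\rho$ alone. Also, $\rho$ is differentiable almost everywhere.

If channel $j$ is inactive, then $\theta_j$ minimizes $\rho$ with the other coordinates held fixed. The set of minimizers is convex, so its boundary is null. By Fubini's theorem, we may assume that $\theta_j$ is interior to this set for every inactive $j$. By convexity there is then $0<\varepsilon\le\min\{R,1/4\}$ such that
$$\rho(\theta+v)=\rho(\theta)\quad\text{if }|v|\le4\varepsilon\text{ and }v\text{ is supported on inactive channels}.\tag{15}$$

*2) Coarse accuracy.* Either some epoch in $[k/2,k)$ has no forced sampling, or all of them do. For large $k$, every channel therefore has at least $\min\{2^{k/4},\lfloor k/2\rfloor g(\lfloor k/2\rfloor)\}$ samples when epoch $k$ starts. This number grows faster than any multiple of $k$. Hoeffding's inequality and a union bound over the sample sizes give, for any fixed $\varepsilon>0$,
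$$\Pr\{|y_k-\theta|>\varepsilon\}\le C16^{-k}.\tag{16}$$

*3) Accuracy on active channels.* If $|y_k-\theta|\le\varepsilon$, the affine minorant $\rho^{\beta_k}$ is within $C(\varepsilon+4^{-k})$ of $\rho$ at $\theta$. Since $\rho$ is differentiable there, decreasing $\varepsilon$ and taking $k$ large ensures
$$|\nabla_j\rho^{\beta_k}|\ge|\nabla_j\rho(\theta)|/2\quad\text{for every active }j.$$
By A2 and the Cauchy–Schwarz inequality, $|\nabla_j\rho^{\beta_k}|^2$ is at most $C$ times the stationary frequency of channel $j$. That frequency is at most
$$\mathbb E_o\big[\tau\,\mathbf 1\{j\text{ is used before }\tau\}\big]\le C\Pr\nolimits_o\{j\text{ is used before }\tau\}^{1/2}.$$
Hence each excursion from $o$ uses $j$ with probability bounded below.

The excursions are i.i.d. Their lengths and the initial time to reach $o$ have geometric tails, by Proposition 1(a). Chernoff bounds and (16) now give a constant $c>0$ such that epoch $k$ produces at least $c2^k$ samples of each active channel, except with probability $C16^{-k}$.

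Write $y_k-\theta=u_k+v_k$, where $u_k$ is supported on the active channels and $v_k$ on the others. Lemma 4 gives $\mathbb E|u_k|^4\le C4^{-k}$. Thus (4) holds with $|u_k|^2$ in place of $\xi_k$.

*4) The regret.* Suppose $|y_k-\theta|\le\varepsilon$. Convexity and (15) give
$$\rho(y_k)\ge\rho(\theta)+\nabla\rho(\theta)\cdot u_k,\qquad\rho(\theta+2u_k+2v_k)\le\tfrac12\rho(\theta+4u_k)+\tfrac12\rho(\theta).$$
Substituting into (12) yields $\ell_k\le C4^{-k}+\frac12\omega_\theta(4|u_k|)$. Summing as in (13), and using (16) on the complementary event, we get $\sum_k2^k\mathbb E\ell_k<\infty$.

Since the gaps are at most $CV$, the transient term and the forced slots together cost at most $Cg(k)$ in epoch $k$. This proves the second bound.

If all channels are active, then $v_k=0$, so the transient terms in (7) are summable. Moreover, epoch $k$ has forced slots with probability at most $C16^{-k}$. By the Cauchy–Schwarz inequality, their expected cost is at most $Cg(k)4^{-k}$, which is also summable. $\blacksquare$

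**Remark 5.** When a channel is inactive, logarithmic regret is unavoidable in general, even in finite systems [1], [2]. We have not removed the arbitrarily slowly growing factor $g$ in that case.

## VII. Cost Minimization in Queueing Networks

We return to unknown transitions and treat costs as negative rewards. Let $\mathcal S\subset\mathbb Z_+^m$ contain $0$, and let $s_{t+1}=F(s_t,a_t,Y_t)$. The $Y_t$ are i.i.d. on a finite set, with a positive distribution that is twice continuously differentiable in $\theta$. Suppose that the following conditions hold uniformly on a neighborhood of each point of $\Theta$.

- **Q1.** The increments $F(s,a,y)-s$ are bounded. The number $|\mathcal A_s|$ is bounded by a polynomial in $|s|$, and so are $r_\theta(s,a)$ and its first two derivatives in $\theta$.
- **Q2.** There are a norm and $\varepsilon>0$ such that $\mathbb E_\theta\|F(s,a,Y)\|\le\|s\|-\varepsilon$ for all $s$ outside a finite set $\mathcal S_0$ and all $a\in\mathcal A_s$.
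- **Q3.** There is an outcome whose repetition takes each state $s$ to $0$ at some step in $\{1,\dots,n(s)\}$, whatever actions are chosen.

**Theorem 5.** *If Q1–Q3 and A3 hold near every point of $\Theta$, then Epoch-LPSM with tolerance $4^{-k}$ has bounded regret for almost every $\theta\in\Theta$.*

*Proof.* Countably many small balls cover $\Theta$, so it suffices to treat one of them. Let $o=0$ and $U(s)=e^{\alpha\|s\|}$. For small $\alpha>0$, Taylor's formula with Q1 and Q2 gives
$$P_\theta U\le\lambda U+b\mathbf 1_{\mathcal S_0}$$
for all actions, with $\lambda<1$ and $b<\infty$.

For $f\ge0$, define
$$\mathcal Tf(s)=\sup_{\theta\in2B,\ a}\ \sum_{s'\ne0}P_\theta(s'\mid s,a)f(s').$$
This operator is monotone and sublinear. By Q3, there are $n$ and $\kappa>0$ with $\mathcal T^n1\le1-\kappa\mathbf 1_{\mathcal S_0}$. The function $f=\sum_{j<n}\mathcal T^j1$ therefore satisfies $f\le n$ and $\mathcal Tf\le f-\kappa\mathbf 1_{\mathcal S_0}$.

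Put $V^2=U+(b/\kappa)f$. Then $U\le V^2\le(1+nb/\kappa)U$, and
$$\mathcal TV^2\le V^2-(1-\lambda)U\le\Big(1-\frac{1-\lambda}{1+nb/\kappa}\Big)V^2.$$
This is A1. The function $V$ grows exponentially and changes by a bounded factor in one step, so A2 holds as well.

Finally, $\pi_\theta^\beta(V^2)\le C$ implies $w(s)\le C/V(s)^2$. Hence $|\mathcal A_s|V(s)w(s)$ decays exponentially in $|s|$. Both $W$ and $H_\infty$ are finite, and Theorem 1 applies. $\blacksquare$

**Example 1 (Power and delay).** Extend the packet scheduler of [1] to $m$ users with infinite buffers. The arrival vector has an unknown positive distribution on $\{0,\dots,b_{\max}\}^m$. A nonempty system sends between $1$ and $k_1$ packets per slot, and at least $k_0$ when its backlog exceeds a fixed level. Sending $a_i$ packets to user $i$ costs $X_i2^{a_i/\mathsf B}$, where $\mathsf B$ is the bandwidth and the bounded i.i.d. channel vector $X$ is observed after the slot. The delay cost is any polynomially bounded function.

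Let $\theta$ consist of the arrival distribution and $\mathbb EX$, with mean total arrivals below $k_0$. Then Q2 holds for the $\ell_1$ norm, Q3 holds for the outcome with no arrivals, and the sample means satisfy A3. The regret is bounded for almost every $\theta$.

**Example 2 (Unreliable links).** User $i$ has independent Bernoulli$(\alpha_i)$ arrivals. In each slot one nonempty queue $i$ is served, if there is one, and the transmission succeeds with probability $\eta_i$. Only the arrivals and the result of that transmission are observed. Let
$$\Theta=\Big\{(\alpha,\eta)\in(0,1)^{2m}:\ \sum_i\alpha_i/\eta_i<1\Big\}.$$
Near a point $(\alpha^0,\eta^0)$, Q2 holds for the norm $\sum_i|s_i|/\eta_i^0$. Condition Q3 holds for the outcome with no arrivals and all links successful.

The number of attempts for user $i$ by time $t$ is at least its number of arrivals minus its current backlog. Hoeffding's inequality and $\mathbb EV(s_t)^2\le C$ show that this is at least $\alpha_it/2$, except with exponentially small probability. Lemma 4 then gives A3.

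The regret is therefore bounded for almost every point of the stability region and for every polynomially bounded holding cost. The result of [10] for this system concerns linear costs, for which a static priority rule is optimal.

## VIII. Conclusion

We have shown that the constant regret found in [1] does not require a finite state space, known transitions or a policy gap. For uniformly stable MDPs whose parameter can be estimated under every policy, the typical regret of Epoch-LPSM is controlled by a truncated entropy, and no algorithm improves this dependence in general. For known transitions and affine rewards, the series $J(\theta)$ decides almost everywhere whether bounded regret is achievable.

Two restrictions remain. All admissible policies must be stable, and we have handled forced exploration only for known transitions.

## References

[1] P. Sakulkar and B. Krishnamachari, "Online learning schemes for power allocation in energy harvesting communications," arXiv:1607.02552, 2016.

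[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[3] V. Boone and O.-A. Maillard, "The regret lower bound for communicating Markov decision processes," arXiv:2501.13013, 2025.

[4] V. Boone, "Asymptotically optimal regret in communicating Markov decision processes," arXiv:2505.18064, 2025.

[5] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," *NIPS*, 2014.

[6] P. Mandl, "Estimation and control in Markov chains," *Adv. Appl. Probab.*, vol. 6, 1974.

[7] H. Liang, J. Cheng, S. R. Sinclair and Y. Du, "Is pure exploitation sufficient in exogenous MDPs with linear function approximation?" arXiv:2601.20694, 2026.

[8] D. Maran, D. Salaorni and M. Restelli, "Learning in Markov decision processes with exogenous dynamics," arXiv:2603.02862, 2026.

[9] S. Adler and V. Subramanian, "Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space," *NeurIPS*, 2023.

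[10] S. Krishnasamy, A. Arapostathis, R. Johari and S. Shakkottai, "On learning the $c\mu$ rule in single and parallel server networks," arXiv:1802.06723, 2018.

[11] A. Cohen, V. Subramanian and Y. Zhang, "Learning-based optimal admission control in a single-server queuing system," *Stochastic Systems*, vol. 14, 2024.

[12] A. Goldenshluger and A. Zeevi, "Woodroofe's one-armed bandit problem revisited," *Ann. Appl. Probab.*, vol. 19, 2009.

[13] S. Wang, J. Blanchet and P. Glynn, "Fast convergence of policy regret in learning stochastic optimal control," arXiv:2605.26361, 2026.

[14] R. Huang, T. Lattimore, A. György and C. Szepesvári, "Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities," *J. Mach. Learn. Res.*, vol. 18, 2017.

[15] R. Dekker and A. Hordijk, "Recurrence conditions for average and Blackwell optimality in denumerable state Markov decision chains," *Math. Oper. Res.*, vol. 17, 1992.

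[16] T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade, "The role of coverage in online reinforcement learning," *ICLR*, 2023.

[17] O. Savin, "Small perturbation solutions for elliptic equations," *Comm. Partial Differential Equations*, vol. 32, 2007.

[18] E. M. Stein and N. J. Weiss, "On the convergence of Poisson integrals," *Trans. Amer. Math. Soc.*, vol. 140, 1969.

[19] L. Le Cam, "On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates," *Univ. California Publ. Statist.*, vol. 1, 1953.

[20] S. Vakili, K. Liu and Q. Zhao, "Deterministic sequencing of exploration and exploitation for multi-armed bandit problems," *IEEE J. Sel. Topics Signal Process.*, vol. 7, 2013.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Technical Lemmas

**Lemma 2** (after [18])**.** *Let $1\le T\le\infty$. Suppose that $0\le f_s\le T$ and $\nu\{f_s>x\}\le1/x$ for all $s$ and all $x>0$. Then, for $x\ge1$,*
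$$\nu\Big\{\sum_sp_sf_s>2x\Big\}\le\frac{1+H_T}{x}.$$

*Proof.* Put $\tilde f_s=\min\{f_s,x/p_s\}$. The set where $\tilde f_s\ne f_s$ for some $s$ has measure at most $\sum_sp_s/x=1/x$. Also,
$$\int(\tilde f_s-x)_+\,d\nu\le\int_x^{x\min\{1/p_s,T\}}\frac{dz}z=\ln\min\{1/p_s,T\}.$$
By Markov's inequality, $\sum_sp_s(\tilde f_s-x)_+\le x$ outside a set of measure at most $H_T/x$. Outside both exceptional sets, $\sum_sp_sf_s\le2x$. $\blacksquare$

**Lemma 3** (Two-point bound; see [21, Ch. 2])**.** *If $f,g\ge0$ and $f+g\ge a$, then*
$$\mathbb E_Pf+\mathbb E_Qg\ge a\max\Big\{1-\sqrt{\mathrm{KL}(P\|Q)/2},\ \tfrac12e^{-\mathrm{KL}(P\|Q)}\Big\}.$$

*Proof.* We may assume $a\ge0$. The left side is at least $a\int\min\{dP,dQ\}$. Apply the Pinsker and Bretagnolle–Huber inequalities. $\blacksquare$

**Lemma 4.** *Let $\bar Z_n$ be the sample means of bounded i.i.d. vectors with mean $z$, and let $\bar Z_0=0$. For any random index $N$ and any $n\ge1$,*
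$$\mathbb E|\bar Z_N-z|^4\le C'\big(n^{-2}+\Pr\{N<n\}\big),$$
*where $C'$ depends only on the bound on the vectors.*

*Proof.* The sample means form a reverse martingale. Doob's inequality gives
$$\mathbb E\sup_{j\ge n}|\bar Z_j-z|^4\le(4/3)^4\,\mathbb E|\bar Z_n-z|^4\le C'n^{-2}.$$
On the event $N<n$, use boundedness. $\blacksquare$

## Appendix B: Analysis of the Bellman Equation

We prove Proposition 1. Write $\|f\|_V=\sup_s|f(s)|/V(s)$, and let $P^\circ$ denote a kernel with its transitions into $o$ deleted. By A1 and the Cauchy–Schwarz inequality, $P^\circ V\le\gamma V$.

*1) Stability.* A1 gives $PV^2\le\gamma^2V^2+V(o)^2$. Iterating this proves the moment bound. Under a stationary policy,
$$\Pr\nolimits_s\{\tau>n\}=(P^\circ)^n1(s)\le\gamma^nV(s).$$
The chain therefore has the unique stationary distribution
$$\pi(g)=\frac{\sum_{n\ge0}(P^\circ)^ng(o)}{\mathbb E_o\tau},$$
and $\pi(V^2)\le V(o)^2/(1-\gamma^2)$.

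*2) Existence.* Let $g$ be a reward function with $|g(s,a)|\le cV(s)$. For $x\in\mathbb R$, the map $h\mapsto\max_a\{g-x+P^\circ h\}$ is a monotone $\gamma$-contraction in $\|\cdot\|_V$. Its fixed point $h^x$ is the optimal expected sum of $g-x$ before time $\tau$, so it does not depend on the choice of $V$. It is continuous in $x$, and $\|h^x\|_V\le(c+|x|)/(1-\gamma)$.

Monotonicity gives $h^{x'}(o)\le h^x(o)-(x'-x)$ for $x'>x$. Hence there is a unique $x$ with $h^x(o)=0$, and it satisfies $|x|\le|h^0(o)|\le Cc$. For this $x$ we have $P^\circ h^x=Ph^x$.

Taking $g=r_\theta$ gives $\rho(\theta)$, $h_\theta$ and the boundedness claims in (b). Restricting each action set to $\{\beta(s)\}$ gives the last claim in (a), because integration against $\pi$ identifies $x$ as $\pi(g)$.

*3) Comparison.* Let $P$ be the kernel of a stationary policy. Suppose that $\|f\|_V<\infty$, $f(o)=0$, and
$$e+f\ge Pf-\varepsilon V$$
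for some $e\in\mathbb R$ and $\varepsilon\ge0$. Then
$$e\ge-C\varepsilon,\qquad f\ge-C(e_++\varepsilon)V.\tag{17}$$
The first bound follows by integrating against $\pi$. The second follows by iterating $f\ge P^\circ f-(e_++\varepsilon)V$.

*4) Lipschitz continuity.* Define $G_\theta(s,a)=r_\theta(s,a)+P_\theta h_\theta(s,a)-\rho(\theta)$, so that $h_\theta(s)=\max_aG_\theta(s,a)$. Let $\beta$ attain these maxima for the parameter $y$. Subtracting the two Bellman equations and using A2 gives
$$\big(\rho(\theta)-\rho(y)\big)+(h_\theta-h_y)\ge P_y^\beta(h_\theta-h_y)-C|\theta-y|V.$$
Apply (17), and then exchange $\theta$ and $y$. We obtain first $|\rho(\theta)-\rho(y)|\le C|\theta-y|$, and then $\|h_\theta-h_y\|_V\le C|\theta-y|$. By A2, the functions $G_\theta(s,a)/V(s)$ and $\Delta_\theta(s,a)/V(s)$ are also $C$-Lipschitz. This completes (b).

*5) Convexity.* Let the subscripts $\pm$ denote the parameters $\theta\pm u\in2B$. We have the identity
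$$\delta_u^2(Ph)=P_\theta\,\delta_u^2h+(P_+-P_\theta)(h_+-h_\theta)+(P_--P_\theta)(h_--h_\theta)+(\delta_u^2P)h_\theta.$$
By A2 and step 4, the last three terms are at most $C|u|^2V$ in absolute value. Thus, for every $(s,a)$,
$$\delta_u^2G(s,a)\ge P_\theta\,\delta_u^2h(s,a)-\delta_u^2\rho-C|u|^2V(s).\tag{18}$$
If $a$ maximizes $G_\theta(s,\cdot)$, then $\delta_u^2h(s)\ge\delta_u^2G(s,a)$. We may therefore apply (17) with $f=\delta_u^2h$ and $e=\delta_u^2\rho$. This gives
$$\delta_u^2\rho\ge-C_1|u|^2,\qquad\delta_u^2h\ge-C\big((\delta_u^2\rho)_++|u|^2\big)V.$$

Put $\tilde\rho(\theta)=\rho(\theta)+\frac12(C_1+1)|\theta-\theta_0|^2$. Then $\delta_u^2\tilde\rho\ge(\delta_u^2\rho)_++|u|^2$. Substituting into (18) gives $\delta_u^2G(s,a)\ge-C_2V(s)\,\delta_u^2\tilde\rho$ for every $(s,a)$. Hence
$$\Psi_{s,a}(\theta)=\frac{G_\theta(s,a)}{V(s)}+C_2\tilde\rho(\theta)$$
is $C$-Lipschitz and midpoint convex, and therefore convex. The first identity in (c) follows from $\Delta_\theta(s,a)=\max_bG_\theta(s,b)-G_\theta(s,a)$.

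Finally, apply steps 4 and 5 to the MDP with action sets $\{\beta(s)\}$. They show that $\Psi_\beta(\theta)=\rho^\beta(\theta)+\frac12C_1|\theta-\theta_0|^2$ is convex and $C$-Lipschitz, uniformly in $\beta$. By (2), $\rho=\max_\beta\rho^\beta$, which gives the second identity in (c). $\blacksquare$
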